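# COUNTING THE JOINTS OF THE SOLUTION PATH OF MULTICATEGORY SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lee and Cui (2006) showed that the coefficient path of the multicategory support vector machine is piecewise linear in the reciprocal of the regularization parameter, and suggested that its joints grow in number about in proportion to the number of classes. We sharpen their theorem by determining the worst-case number of pieces up to a constant factor in the exponent. For $n$ observations, $k\le n/2$ classes and a kernel matrix of rank at most $r$, where $3\le r\le n$, this number is $(2n/r)^{\Theta(r\min(r,k))}$. In particular it is $2^{\Theta(nk)}$ when the rank is unrestricted. Thus the number of classes enters the exponent, and its effect there saturates at the rank. The upper bound requires no nondegeneracy assumption.

*Key words and phrases:* Classification, coefficient paths, multicategory support vector machine, parametric quadratic programming, worst-case complexity.

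## 1. Introduction

Path algorithms fit a regularized model for all values of its tuning parameter $\lambda$ in one pass. For the binary support vector machine (SVM), Hastie, Rosset, Tibshirani and Zhu (2004) obtained such an algorithm from the piecewise linearity of the solution in $1/\lambda$. Lee and Cui (2006, Theorems 1 and 2) proved piecewise linearity for the multicategory SVM (MSVM) of Lee, Lin and Wahba (2004), provided that certain matrices met along the path are invertible. The cost of their algorithm is governed by the number of joints. They described this number as roughly proportional to the number $k$ of classes, but their theorems do not bound it.

Two lines of work bear on these theorems. First, singular matrices can be handled by general parametric quadratic programming; see Gärtner, Giesen, Jaggi and Welsch (2009), and Ong, Shao and Yang (2010) for the binary SVM. Since no active set recurs, this theory bounds the number of pieces by the number of active sets, which is $3^{n(k-1)}$ for the MSVM with $n$ observations. Second, paths can be long. Gärtner, Jaggi and Maria (2012) constructed a binary SVM path with on the order of $2^{n/2}$ pieces, and Mairal and Yu (2012) found the exact worst case for the lasso. We know of no lower bound that grows with $k$. It has thus remained open whether $k$ acts as a factor or as an exponent.

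This paper settles the question for the worst case. Let $N(n,k,r)$ be the largest number of pieces when the kernel matrix has rank at most $r$. We show that

$$\log N(n,k,r)\asymp r\,\min(k-1,r)\,\log(2n/r),\tag{1.1}$$

with absolute constants, for $3\le r\le n$, $2\le k\le n/2$ and all large $n$. The leading constant is one if $r/k\to\infty$ and $n/r\to\infty$. For unrestricted rank we also obtain the explicit bounds

$$2^{(k-1)(n-19k)/2}\le N(n,k,n)\le 3^{(k-1)n}.\tag{1.2}$$

For fixed $k$, the left side is the bound of Gärtner et al. (2012) raised to the power $k-1$, up to a constant factor. For $k$ proportional to $n$, a path can have $2^{\Theta(n^2)}$ pieces, whereas a binary path never has more than $3^n$. The reason is that one set of observations can make each of $k-1$ coordinates of the classifier oscillate, while the sum-to-zero constraint passes each oscillation on to the next coordinate.

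Section 2 fixes notation and records the optimality conditions. Section 3 proves the upper bound. Section 4 constructs long paths and derives (1.1) and (1.2). Section 5 gives an example with the Gaussian kernel, and Section 6 lists what remains open.

## 2. Multicategory SVM and Optimality Conditions

Consider data $(x_i,y_i)$, $i=1,\dots,n$, with labels in $\{1,\dots,k\}$, where $k\ge2$ and every class occurs. Let $K$ be a reproducing kernel and $\boldsymbol K=(K(x_i,x_l))$. With equal misclassification costs, the MSVM finds functions $f^j=b^j+h^j$, with $h^j=\sum_i c_i^jK(x_i,\cdot)$ and $\sum_jf^j=0$, that minimize

$$\frac1n\sum_{i=1}^n\sum_{j\ne y_i}\Big(f^j(x_i)+\frac1{k-1}\Big)_++\frac\lambda2\sum_{j=1}^k\|h^j\|^2.\tag{2.1}$$

We write $a_+=\max(a,0)$ and $a_-=(-a)_+$, and $|\cdot|$ denotes the Euclidean norm.

A *solution path* is a continuous choice of optimal coefficients $(b^j,c_i^j)$ for $\lambda\in(0,\infty)$. It has *at most $J$ pieces* if $(0,\infty)$ is a union of $J$ intervals on each of which it is affine in $1/\lambda$. The *path length* of a data set is the least $J$ for which such a path exists. For $1\le r\le n$ and $k\le n$, define $N(n,k,r)$ as the largest path length over all kernels and all $k$-class data sets with at most $n$ observations and $\operatorname{rank}\boldsymbol K\le r$.

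Factoring $\boldsymbol K$ as a Gram matrix, we may assume that $x_i\in\mathbb R^r$ and that the kernel is linear. Put

$$F^j(x)=\frac{(k-1)f^j(x)+1}{k}=\beta^j+\langle w^j,x\rangle,\qquad \mu=\frac{nk\lambda}{k-1}.$$

Up to a positive factor, (2.1) becomes

$$\sum_{i}\sum_{j\ne y_i}F^j(x_i)_++\frac\mu2\sum_j|w^j|^2,\qquad\text{subject to }\sum_jF^j=1.\tag{2.2}$$

Any optimal coefficients determine $(\beta,w)$ by a fixed affine map. Conversely, the pseudoinverse of $\boldsymbol K$ gives a fixed affine map from an optimal $(\beta,w)$ to optimal coefficients. Hence it suffices to count the pieces of $(\beta,w)$ as a function of $1/\mu$.

The intercepts need not be unique, so we also consider (2.2) with the extra penalty $\mu\varepsilon|\beta|^2/2$, $\varepsilon>0$. Write $\theta^j=(\beta^j,w^j)$, $\tilde x_i=(1,x_i)$ and $D_\varepsilon=\operatorname{diag}(\varepsilon,1,\dots,1)$. The modified problem has a unique solution $\theta_\varepsilon(\mu)$. By the Karush-Kuhn-Tucker conditions, a feasible $\theta$ is this solution if and only if

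$$\mu D_\varepsilon\theta^j+\sum_{i:\,y_i\ne j}\alpha_i^j\tilde x_i=\nu,\qquad j=1,\dots,k,\tag{2.3}$$

for some $\nu\in\mathbb R^{r+1}$ and some multipliers satisfying

$$0\le\alpha_i^j\le1,\qquad \alpha_i^j=1\ \text{ if }F^j(x_i)>0,\qquad\alpha_i^j=0\ \text{ if }F^j(x_i)<0.\tag{2.4}$$

The *pattern* of $\theta$ is the array of signs of $F^j(x_i)$, $j\ne y_i$. The signs $+$, $0$ and $-$ correspond to the upper, elbow and lower sets of Lee and Cui (2006).

## 3. Solution Paths

We first select a continuous path, and then bound its number of pieces through the modified problem.

### 3.1. Choice of Intercepts

**Lemma 1.** *The optimal $w(\mu)$ in (2.2) is unique. Let $\beta(\mu)$ be the optimal intercept vector of least norm, and let $\theta(\mu)=(\beta(\mu),w(\mu))$. Then $\theta$ is continuous, and $\theta_\varepsilon(\mu)\to\theta(\mu)$ as $\varepsilon\to0$ for each $\mu$.*

**Proof.** The loss in (2.2) is nonnegative and is a maximum of finitely many linear functions. Its minimum $V(w)$ over feasible $\beta$ is therefore attained, and $V$ is finite and convex. As the minimizer of the strongly convex function $V(w)+\mu|w|^2/2$ on $\sum_jw^j=0$, the vector $w(\mu)$ is unique and continuous.

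The optimal intercepts are the feasible $\beta$ whose loss at $w(\mu)$ is at most $V(w(\mu))$. They form a nonempty polyhedron $\{\beta:M\beta\le z(\mu)\}$ with $M$ fixed and $z$ continuous. By Hoffman (1952), the distance from a point $\beta$ to a nonempty polyhedron $\{\beta':M\beta'\le z\}$ is at most $C_M|(M\beta-z)_+|$, where $C_M$ depends only on $M$. So the polyhedron is continuous in $\mu$ in the Hausdorff distance, and its point of least norm is continuous too.

Comparing $\theta_\varepsilon(\mu)$ with $\theta(\mu)$ in the modified problem shows that $|\beta_\varepsilon(\mu)|\le|\beta(\mu)|$, and that $\theta_\varepsilon(\mu)$ is optimal for (2.2) up to $O(\varepsilon)$. Thus $\theta_\varepsilon(\mu)$ stays bounded, and each limit point is optimal with intercept norm at most $|\beta(\mu)|$. The only such point is $\theta(\mu)$. ∎

### 3.2. Counting Pieces

Fix $\varepsilon>0$ and a pattern. Divide (2.3), and the conditions on $\alpha$ in (2.4), by $\mu$. Together with feasibility and the prescribed signs, they define a convex set in the variables $(1/\mu,\theta,\alpha/\mu,\nu/\mu)$. Since $\theta_\varepsilon(\mu)$ is unique, the values of $1/\mu$ at which the pattern occurs form an interval on which $\theta_\varepsilon$ is affine. So it is enough to count the patterns that occur. There are at most $3^{n(k-1)}$.

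Let $S(M,D)$ be the largest number of sign vectors of $M$ affine functions on $\mathbb R^D$. A new hyperplane splits only those faces that it meets, each into at most three. This gives $S(M,D)\le S(M-1,D)+2S(M-1,D-1)$, and hence the standard estimate

$$S(M,D)\le\sum_{i\le D}2^i\binom Mi\le\Big(\frac{2eM}D\Big)^D,\qquad 1\le D\le2M.$$

The feasible $\theta$ form an affine space of dimension $(r+1)(k-1)$. The number of patterns is therefore at most

$$(2en/r)^{(r+1)(k-1)}.\tag{3.1}$$

When $k>r+1$ we can do better, because the classes in (2.3) interact only through $\nu\in\mathbb R^{r+1}$. A single affine function on $\mathbb R^r$ has at most

$$W=2S(n,r)+1\le3(2en/r)^r$$

possible sign vectors on the data. To see this, take one coefficient vector for each nonzero sign vector, choose a linear functional vanishing at none of them, and rescale each so that the functional equals $\pm1$.

For a class $j$ and a sign vector $s$ on $\{i:y_i\ne j\}$, let $R(j,s)$ be the set of vectors $D_\varepsilon\vartheta+\sum_{i:y_i\ne j}\alpha_i\tilde x_i$. Here $\vartheta\in\mathbb R^{r+1}$ ranges over the vectors with sign vector $s$, and $\alpha$ over the multipliers that (2.4) allows for $s$. This set is convex. If $\nu$ belongs to it, the corresponding $\vartheta$ is the unique minimizer of

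$$\tfrac12\vartheta^\top D_\varepsilon\vartheta+\sum_{i:\,y_i\ne j}\langle\vartheta,\tilde x_i\rangle_+-\langle\nu,\vartheta\rangle .$$

Hence, for each $j$, the sets $R(j,s)$ are pairwise disjoint. Taking $\vartheta=\mu\theta^j$ in (2.3) shows that $\bigcap_jR(j,s^j)$ is nonempty for every pattern $(s^1,\dots,s^k)$ that occurs.

Choose one point from each of these intersections, and shrink every $R(j,s)$ to the convex hull of the chosen points it contains. We now use a consequence of Helly's theorem (Matoušek (2002, Section 8.1)): if a finite family of at least $D$ compact convex sets in $\mathbb R^D$ has a common point, then the lexicographically least common point is already the least common point of some $D$ members. With $D=r+1$, there are at most $\binom k{r+1}W^{r+1}$ possible least points. By disjointness, each determines its pattern. The number of patterns is thus at most

$$3^{r+1}\binom k{r+1}(2en/r)^{r(r+1)}.\tag{3.2}$$

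None of these bounds depends on $\varepsilon$. Let $\varepsilon\to0$ along a sequence for which the endpoints of the intervals converge in $[0,\infty]$. By Lemma 1, $\theta$ is a pointwise limit of affine functions of $1/\mu$ inside each limiting interval, and it is continuous at the endpoints. We have obtained the following.

**Theorem 1.** *Every data set has a continuous MSVM solution path that is piecewise affine in $1/\lambda$. With $m_0=\min(k-1,r)$,*

$$N(n,k,r)\le\min\Big\{3^{n(k-1)},\ \ 3^{m_0+1}\binom k{m_0+1}\Big(\frac{2en}r\Big)^{(r+1)m_0}\Big\}.$$

**Remark 1.** For a linear kernel in a fixed dimension, the path length is bounded by a polynomial in $n$ and $k$ jointly. The direct count (3.1) does not show this.

## 4. Long Paths

We certify the length of a path by sign changes. Say that a vector-valued function $z(\mu)$ *alternates $J$ times* if there are $2>\mu_0>\dots>\mu_J>0$ and an affine function of $(1/\mu,z(\mu))$ whose values at $\mu_0,\dots,\mu_J$ are nonzero and alternate in sign.

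A continuous piecewise affine function of $1/\mu$ that alternates $J$ times has at least $J$ pieces, because the certificate must have slopes of alternating signs in the $J$ gaps. Moreover, if a linear image of another function is close enough to $z$ at $\mu_0,\dots,\mu_J$, then that function also alternates $J$ times. This lets us pass through several approximations, each chosen after the previous one has been fixed.

### 4.1. Interpolants of a Parabola

Let $\psi$ be the piecewise linear interpolant of $t^2$ at the integers. The function $\psi(t)-t^2$ is even and has period one. For a positive integer $q$, a *$q$-interpolant* is a convex function $\Psi:\mathbb R\to\mathbb R$ that equals $\psi$ on $[-q/2,q/2]$.

Say that $\Psi$ has *type $(d,P,P')$* if there are linear forms $\ell_0,\dots,\ell_P$ and $\ell'_1,\dots,\ell'_{P'}$ in $(t,\zeta,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-1}$ such that

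$$\Psi(t)=\min_z\{\varphi(t,1,z):\ \ell_i'(t,1,z)\le0\text{ for all }i\},\qquad\varphi=\ell_0+\sum_{i=1}^P|\ell_i|,\tag{4.1}$$

and the inequalities $\ell_i'(t,\zeta,z)\le0$ have a solution $z$ for every $(t,\zeta)$. The variable $\zeta$ carries the constant terms.

**Lemma 2.** *Let $d\ge1$.*

*(a) For odd $Q\ge3$ there is a $Q^d$-interpolant of type $(d,(2d-1)Q,0)$, for which $\varphi(\cdot,1,\cdot)$ is nonnegative and has bounded sublevel sets.*

*(b) There is a $2^d$-interpolant of type $(d+1,0,2d)$.*

**Proof.** We suppress the argument $\zeta=1$.

(a) For $H>0$ put $T_H(t)=H\sum_{|i|<Q/2}(|t-iH|-|i|H)$, a sum of $Q$ terms. Then $T_H(t)\ge H|t|$. For $|t|\le QH/2$ we have $T_H(t)=t^2+\delta(H-\delta)$, where $\delta$ is the distance from $t$ to $H\mathbb Z$. Take $\varphi_1=T_1$. Given $\varphi_d$ and its interpolant $\Psi_d$, set $H=Q^d$ and

$$\varphi_{d+1}(t,z_1,z')=\tfrac12\{T_H(t+z_1)+T_H(t-z_1)\}-Hz_1+\varphi_d(z_1,z').$$

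This adds one variable and $2Q$ absolute values. The terms preceding $\varphi_d$ sum to at least $H\max(|t|,|z_1|)-Hz_1\ge0$. Nonnegativity and boundedness of sublevel sets follow by induction, so the partial minimum $\Psi_{d+1}$ is attained and convex.

Let $|t|\le QH/2$. Since $(|a+z|+|a-z|)/2=|a|+(|z|-|a|)_+$,

$$\tfrac12\{T_H(t+z_1)+T_H(t-z_1)\}\ge T_H(t)+H(z_1-\delta)_+,$$

with equality at $z_1=\delta$. Consequently

$$\min_{z'}\varphi_{d+1}(t,z_1,z')\ge T_H(t)-H\min(z_1,\delta)+\Psi_d(z_1),$$

again with equality at $z_1=\delta$. The slopes of $\Psi_d$ are at most $H$ to the left of $H/2$ and nonnegative to the right of $0$. As $0\le\delta\le H/2$, the right side is least at $z_1=\delta$. Therefore $\Psi_{d+1}(t)=t^2+\psi(\delta)-\delta^2=\psi(t)$, because $\delta\equiv\pm t$ modulo one.

(b) Take $\Psi_1(t)=\min\{z:z\ge\pm t\}$. Given $\Psi_d$, put $H=2^{d-1}$ and $G(z)=\Psi_d(z-H)+2Hz-H^2$. This convex function equals $\psi$ on $[0,2H]$, and so is nondecreasing on $[0,\infty)$. Hence

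$$\Psi_{d+1}(t)=\min\{G(z):z\ge\pm t\}=G(|t|)$$

is a $2^{d+1}$-interpolant. Each step adds one variable and two inequalities. The inequalities bound each variable from below in terms of earlier ones, so they are always solvable. ∎

**Remark 2.** Part (a) is a variant, with equally spaced knots, of the construction of zonotopes with large planar sections by Rörig, Witte and Ziegler (2009). Its recursion uses the self-similarity of the parabola in the manner of Yarotsky (2017). Part (b) restates the reflection construction in Bogomolov, Fiorini, Maksimenko and Pashkovich (2015), whose idea goes back to Ben-Tal and Nemirovski (2001).

### 4.2. Chaining Interpolants

We next couple $m$ interpolants through a nearly diagonal quadratic form so that their numbers of pieces multiply. Separation of scales is familiar from Klee and Minty (1972) and Mairal and Yu (2012), and composition of sawtooth maps from Telgarsky (2016).

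Let $\Psi$ be a $q$-interpolant, $m\ge1$ and $B=2q-1$. For small $\rho>0$, define a positive definite $m\times m$ matrix $A$ and vectors $v$ and $a$ by

$$A_{jj}=2,\qquad A_{jl}=4(B\rho)^{|j-l|}\ \ (j\ne l),\qquad v_j=4(B\rho)^{j-1},\qquad a=A^{-1}v.$$

Consider the problem of minimizing, over $t\in\mathbb R^m$,

$$\sum_{j=1}^mg_j(t_j)+\frac\mu2t^\top At,\qquad g_j(t_j)=\rho^{2j}\Psi\big(\rho^{-j}(t_j-a_j)\big)-v_jt_j.\tag{4.2}$$

**Lemma 3.** *For all sufficiently small $\rho$, the minimizer $t(\mu)$ of (4.2) alternates $(2q-1)^m$ times.*

**Proof.** Write $1/\mu=1+\rho\tau$ and $Y_j=\rho^{-j}(t_j-a_j)$. Define $X_1=\tau$ and $X_{j+1}=B(X_j-Y_j)$, so that

$$X_j=B^{j-1}\tau-\sum_{l<j}B^{j-l}Y_l .$$

Using $Aa=v$ and $\mu-1=-\mu\rho\tau$, the $j$th optimality condition, divided by $\rho^j$, reads

$$0\in\partial\Psi(Y_j)+\mu\Big\{2Y_j-4X_j+4\sum_{l>j}(B\rho^2)^{l-j}Y_l\Big\}.\tag{4.3}$$

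Let $\Pi(X)$ be the unique $Y$ with $4X\in2Y+\partial\Psi(Y)$. Monotonicity of $\partial\Psi$ makes $\Pi$ Lipschitz with constant two. For fixed $\tau$, (4.3) says that $Y_j=\Pi(X_j+E_j)$ with $|E_j|\le C\rho(1+|Y|)$, where $C$ does not depend on $\rho$. Let $Y^\circ$ solve the triangular system obtained by setting all $E_j=0$. Induction on $j$ gives $|Y-Y^\circ|\le C'\rho(1+|Y|)$, so $Y\to Y^\circ$ as $\rho\to0$. It follows that $X_{m+1}\to\sigma^m(\tau)$, where $\sigma^m$ is the $m$th iterate of

$$\sigma(X)=B\{X-\Pi(X)\}.$$

On $I=[-B/4,B/4]$ we have $\Pi(X)=i$ when $X$ is within $1/4$ of an integer $i$, and $\Pi(X)=2X-i-1/2$ when $i+1/4\le X\le i+3/4$. Indeed, in the interior of $I$ these values lie in $(-q/2,q/2)$, where $\partial\Psi=\partial\psi$, and the endpoints follow by continuity.

Thus $\sigma$ takes the values $\pm B/4$ alternately at the $B+1$ odd multiples of $1/4$ in $I$, and is linear between them. It maps each of $B$ consecutive subintervals onto $I$. Hence $\sigma^m$ takes the values $\pm B/4$ alternately at $B^m+1$ points. For small $\rho$, $X_{m+1}$ has the same signs at these values of $\tau$, and the corresponding $\mu$ lie in $(0,2)$. Finally, $X_{m+1}$ is an affine function of $(1/\mu,t)$. ∎

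### 4.3. Constructing Training Data

The link between (4.2) and the MSVM is a problem in blocks $u^1,\dots,u^{m+1}\in\mathbb R^D$ with $\sum_ju^j=0$. Each block $j\le m$ has a vector $s_j$ and a *private* list $\mathcal S_j$ of $P$ affine functions. There are also two *shared* lists $\mathcal S$ and $\mathcal S'$ of linear functions. The problem is to minimize

$$\Phi_\mu(u)=\sum_{j=1}^m\Big\{\langle s_j,u^j\rangle+\sum_{\ell\in\mathcal S_j}|\ell(u^j)|+\sum_{\ell\in\mathcal S}|\ell(u^j)|\Big\}+\frac\mu2\sum_{j=1}^{m+1}|u^j|^2\tag{4.4}$$

subject to $\ell(u^j)\le0$ for all $\ell\in\mathcal S'$ and $j\le m$. In the next lemma a shared function costs at most three observations, although it acts on $m$ blocks.

**Lemma 4.** *Suppose that the minimizer of (4.4) alternates $J$ times, and let $k\ge m+1$. Then there is a $k$-class data set in $\mathbb R^{D+3}$ with*

$$(5P+6)(m+1)+k+3|\mathcal S|+|\mathcal S'|+3$$

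*observations for which $w(\mu)$ alternates $J$ times. If both shared lists are empty, $(5P+6)(m+1)+k$ observations in $\mathbb R^{D+2}$ suffice.*

**Proof.** Put $\kappa=m+1$. Let $\mu$ range over the finitely many values that witness the alternation, and let $u_*$ be the corresponding minimizer. The constraints are linear, so Lagrange multipliers exist. Take $\Lambda$ larger than the sum of the inequality multipliers at each of these $\mu$. Then $u_*$ minimizes

$$\Phi^\Lambda_\mu(u)=\Phi_\mu(u)+\Lambda\sum_{j\le m}\max_{\ell\in\mathcal S'}\ell(u^j)_+$$

subject only to $\sum_ju^j=0$. An empty maximum is read as zero.

Append the zero function to each private list. Give block $\kappa$ a list of $P+1$ zero functions and $s_\kappa=0$. Unless both shared lists are empty, append the zero function to $\mathcal S$ as well.

*The data.* We need distinct unit vectors $\xi_1,\dots,\xi_\kappa$ with sum zero. If the shared lists are empty, take equally spaced points on the unit circle in $\mathbb R^2$. Otherwise take, in $\mathbb R^3$,

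$$\xi_j=\Big(\sqrt{1-m^{-2}}\cos\frac{2\pi j}m,\ \sqrt{1-m^{-2}}\sin\frac{2\pi j}m,\ \frac1m\Big)\ \ (j\le m),\qquad\xi_\kappa=(0,0,-1),$$

and put $\xi_0=(0,0,m)$, so that $\langle\xi_j,\xi_0\rangle=1$ for $j\le m$. Covariates have the form $(\xi,x')$ with $x'\in\mathbb R^D$. For small $\eta>0$, we first build a $\kappa$-class data set, with labels read modulo $\kappa$.

1. For each $j\le\kappa$ and $\ell\in\mathcal S_j$, include the two points $(\xi_j,0)\pm(-\eta^2\kappa\ell(0)\xi_j,\ \eta\nabla\ell)$ with label $j+1$. Also include three copies of $(-\xi_j,0)$, two with label $j+1$ and one with label $j$.
2. For each $j\le\kappa$, include $(0,-\eta s_j)$ with label $j$.
3. For each $\ell\in\mathcal S$, include $(\xi_0,\pm\eta\nabla\ell)$ with label $\kappa$, and $(\xi_0,0)$ with label $1$.
4. For each $\ell\in\mathcal S'$, include $(\xi_0,\eta\Lambda\nabla\ell)$ with label $\kappa$.

Write a feasible classifier as $F^j(\xi,x')=\beta^j+\langle\omega^j,\xi\rangle+\eta\langle u^j,x'\rangle$, and set

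$$\gamma_j=F^j(\xi_j,0),\qquad\delta_j=F^j(\xi_0,0),\qquad\zeta_j=-\kappa\langle\omega^j,\xi_j\rangle.$$

The *reference classifier* has $\beta^j=1/\kappa$, $\omega^j=\omega_*^j=-\xi_j/\kappa$ and $u=u_*$. It is feasible. It has $\gamma_j=0$ and $\zeta_j=1$ for all $j$, $\delta_j=0$ for $j\le m$, and $\delta_\kappa=1$.

*A lower bound on the objective.* Since $\sum_lF^l=1$, the loss of an observation $(x,y)$ equals

$$1-F^y(x)+\sum_{l\ne y}F^l(x)_-.\tag{4.5}$$

We also use the identities

$$(a+b)_-+(a-b)_-+a=\max(|a|,|b|)=(a+b)_++(a-b)_+-a.$$

For a group of five points of the first kind, keep in (4.5) only the negative parts of $F^j$ at the two displaced points. The loss of the group is then at least

$$5-4\beta^{j+1}-2\beta^j+\max\big\{|\gamma_j|,\ \eta^2|\langle\nabla\ell,u^j\rangle+\ell(0)\zeta_j|\big\}.\tag{4.6}$$

A point of the second kind has loss at least

$$1-\beta^j+\eta^2\langle s_j,u^j\rangle.\tag{4.7}$$

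In a triple of the third kind, the point with label $1$ has loss at least $\delta_\kappa$. Since $\sum_{j\le\kappa}\delta_j=1$, the triple has loss at least

$$1+\sum_{j\le m}\max\{|\delta_j|,\ \eta^2|\ell(u^j)|\}.\tag{4.8}$$

The points of the fourth kind have total loss

$$\sum_{j\le m}\sum_{\ell\in\mathcal S'}\big(\delta_j+\eta^2\Lambda\ell(u^j)\big)_+\ge\sum_{j\le m}\Big\{\eta^2\Lambda\max_{\ell\in\mathcal S'}\ell(u^j)_+-|\delta_j|\Big\}.\tag{4.9}$$

Finally, $\langle\omega,\omega_*\rangle=(1-\sum_j\gamma_j)/\kappa$ and $|\omega_*|^2=1/\kappa$. The penalty therefore equals

$$\frac\mu2\eta^2|u|^2+\frac\mu2|\omega-\omega_*|^2+\frac\mu{2\kappa}-\frac\mu\kappa\sum_j\gamma_j.\tag{4.10}$$

Add these expressions over all the data. The terms in $\beta$ sum to a constant, because all private lists have the same length and $\sum_j\beta^j=1$. The appended private zero functions contribute $\sum_j|\gamma_j|$, which dominates the last term of (4.10) since $\mu<2\le\kappa$. The appended shared zero function cancels the terms $-|\delta_j|$ in (4.9). In every other maximum keep the second entry, and use $|\zeta_j-1|\le\kappa|\omega-\omega_*|$. With $C_0$ the sum of the constant terms, the objective (2.2) is at least

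$$C_0+\eta^2\Phi_\mu^\Lambda(u)+\frac\mu2|\omega-\omega_*|^2-C_1\eta^2|\omega-\omega_*|\ \ge\ C_0+\eta^2\Phi^\Lambda_\mu(u)-\frac{C_1^2\eta^4}{2\mu},\tag{4.11}$$

where $C_1$ does not depend on $\eta$.

*The reference classifier.* For it, $F^l(\xi,0)=(1-\langle\xi_l,\xi\rangle)/\kappa$. This is nonnegative at every $-\xi_j$, and positive at $0$ and at $\xi_j$ for $j\ne l$. The displacements change these positive values by $O(\eta^2)$. So for small $\eta$ the discarded negative parts vanish, and (4.6) and (4.7) are exact. The bounds (4.8) and (4.9) are also exact, as $u_*$ satisfies the constraints. The objective of the reference classifier is thus $C_0+\eta^2\Phi_\mu^\Lambda(u_*)$.

*The remaining classes.* Add $k$ observations at the origin, one from each of the $k$ classes. Their loss is $(k-1)\sum_{l\le k}(\beta^l)_+\ge k-1$. Given a feasible $k$-class classifier $F$, define a feasible $\kappa$-class classifier by

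$$\tilde F^j=F^j+\frac1\kappa\sum_{l>\kappa}F^l,\qquad j\le\kappa.$$

No original observation has a label above $\kappa$. By subadditivity of the positive part, the loss of $\tilde F$ on the original observations is at most that of $F$. Its penalty is no larger either, since its weights are $w^1,\dots,w^\kappa$ minus their mean. Hence the objective of $F$ is at least $k-1$ plus the $\kappa$-class objective of $\tilde F$. Equality holds for the reference classifier extended by $F^l=0$, $l>\kappa$.

Now let $F$ be optimal, and let $\tilde u$ be the $u$-part of $\tilde F$. It is a linear image of $w(\mu)$. By (4.11),

$$\Phi^\Lambda_\mu(\tilde u)\le\Phi_\mu^\Lambda(u_*)+C_1^2\eta^2/(2\mu),$$

and strong convexity gives $|\tilde u-u_*|\le C_1\eta/\mu$. So $w(\mu)$ alternates $J$ times when $\eta$ is small. Counting the observations completes the proof. ∎

### 4.4. Lower Bounds

It remains to approximate (4.2) by problems of the form (4.4). We do so in two ways, the first economical in dimension and the second in observations. Both make auxiliary variables almost free of penalty by rescaling coordinates, which is the stretching device of Gärtner et al. (2012). Additive constants in the objectives are ignored.

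*Private copies.* Take $\Psi$ from Lemma 2(a), and suppose $m\le d$. Fix $\rho$ so small that Lemma 3 applies and $A-I$ is positive definite. Then $A-I$ is the Gram matrix of unit vectors $p_1,\dots,p_m\in\mathbb R^d$. Let the columns of $U_j$ be an orthonormal basis of $p_j^\perp$. For $\varepsilon>0$ and $j\le m$, introduce coordinates by

$$u^j=t_jp_j+\varepsilon U_jz_j,$$

and give block $j$ the cost

$$\rho^{2j}\varphi\big(\rho^{-j}(t_j-a_j),1,z_j\big)-v_jt_j.$$

This defines a problem (4.4) with $D=d$, private lists of length $(2d-1)Q$, and empty shared lists.

The quadratic term is $\sum_{j\le m}|u^j|^2+|\sum_{j\le m}u^j|^2$. It is at least $|t|^2$, and it tends to $t^\top At$ locally uniformly in $(t,z)$ as $\varepsilon\to0$. Compare a minimizer with $(t,z)=0$. Nonnegativity of $\varphi$ bounds $t$ uniformly in $\varepsilon$, and the bounded sublevel sets then bound $z$. Every limit point minimizes the limiting objective, whose partial minimum over $z$ is (4.2). Hence $t\to t(\mu)$.

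For small $\varepsilon$, the minimizer therefore alternates $(2Q^d-1)^m$ times. Lemma 4 produces at most $10dQ(m+1)+k$ observations in $\mathbb R^{d+2}$.

*One shared copy.* Let $\Psi$ be any $q$-interpolant of type $(d,P,P')$, and let $m$ be arbitrary. Denote by $\Gamma(T,Z)$ the infimum in (4.1) with $(t,1)$ replaced by $(T,Z)$. This function is convex, positively homogeneous, nowhere $+\infty$, and finite at $(0,1)$. It is therefore finite everywhere and has a Lipschitz constant $L$. The infimum is attained, being that of a linear program.

For small $\rho$ there are $p_1,\dots,p_m\in\mathbb R^m$ with

$$\Big(1_{\{j=l\}}-\frac1{m+1}\Big)\langle p_j,p_l\rangle=(A^{-1})_{jl},\tag{4.12}$$

because the required Gram matrix tends to $(m+1)I/(2m)$. Fix such a $\rho$ for which Lemma 3 also applies. On the space of $\bar u\in(\mathbb R^m)^{m+1}$ with $\sum_j\bar u^j=0$, the functionals $\bar u\mapsto\langle p_j,\bar u^j\rangle$, $j\le m$, have the left side of (4.12) as their Gram matrix. Consequently

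$$\min\Big\{|\bar u|^2:\ \sum_j\bar u^j=0,\ \ \langle p_j,\bar u^j\rangle=t_j\ \ (j\le m)\Big\}=t^\top At.\tag{4.13}$$

Write $u^j=(\bar u^j,\varepsilon T_j,\varepsilon Z_j,\varepsilon z_j)\in\mathbb R^{m+d+1}$. For $j\le m$ put $t_j=\langle p_j,\bar u^j\rangle$, impose $\ell_i'(T_j,Z_j,z_j)\le0$ for all $i$, and use the cost

$$\varphi(T_j,Z_j,z_j)+L|T_j-\rho^j(t_j-a_j)|+L|Z_j-\rho^{2j}|-v_jt_j.$$

This is a problem (4.4) with private lists of length two and shared lists of lengths $P$ and $P'$. Given $t_j$, the choice of $L$ makes the least cost of block $j$ equal to

$$\Gamma\big(\rho^j(t_j-a_j),\rho^{2j}\big)-v_jt_j=g_j(t_j).$$

By (4.13), the objective is at least the value of (4.2) at $t$. Conversely, take $t=t(\mu)$, the minimizing $\bar u$ in (4.13), and the least-cost $(T_j,Z_j,z_j)$, with block $m+1$ determined by the sum constraint. The resulting objective exceeds the minimum of (4.2) by $O(\varepsilon^2)$. Strong convexity of (4.2) now shows that the minimizer has $t\to t(\mu)$ as $\varepsilon\to0$.

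For small $\varepsilon$ it therefore alternates $(2q-1)^m$ times. Lemma 4 produces at most $16(m+1)+k+3P+P'+3$ observations in $\mathbb R^{m+d+4}$.

The first construction gives part (a) below. The second gives part (b) from Lemma 2(a), and part (c) from Lemma 2(b) with $m=k-1$.

**Theorem 2.** *Let $d\ge1$ and $1\le m\le k-1$, and let $Q\ge3$ be odd.*

*(a) If $m\le d$, $r\ge d+2$ and $n\ge10dQ(m+1)+k$, then $N(n,k,r)\ge(2Q^d-1)^m$.*

*(b) If $r\ge d+m+4$ and $n\ge6dQ+16(m+1)+k$, then $N(n,k,r)\ge(2Q^d-1)^m$.*

*(c) If $n\ge2d+17k+3$, then $N(n,k,n)\ge(2^{d+1}-1)^{k-1}$.*

### 4.5. Growth Rates

Comparing Theorems 1 and 2 gives the main result.

**Theorem 3.** *Let $m_0=\min(k-1,r)$.*

*(a) There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $3\le r\le n$ and $2\le k\le n/2$,*

$$C^{-1}\,r\,m_0\log(2n/r)\le\log N(n,k,r)\le C\,r\,m_0\log(2n/r).$$

*(b) For fixed $r\ge3$ and $k\ge2$ there is $C_{r,k}$ such that, for all large $n$,*

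$$C_{r,k}^{-1}\,n^{(r-2)\min(k-1,\,r-2)}\le N(n,k,r)\le C_{r,k}\,n^{(r+1)\min(k-1,\,r)}.$$

*(c) If $r/k\to\infty$ and $n/r\to\infty$, then $\log N(n,k,r)=(1+o(1))(k-1)\,r\log(n/r)$.*

*(d) The bounds (1.2) hold for all $n\ge k\ge2$.*

**Proof.** All upper bounds come from Theorem 1. For (a), note that $3^{m_0+1}$ and $\binom k{m_0+1}$ are each at most $(2en/r)^{r+1}$, so that $N(n,k,r)\le(2en/r)^{(r+1)(m_0+2)}$. We turn to the lower bounds.

(a) Suppose $r\ge200$. Take $d=\lfloor r/200\rfloor$, $m=\min(k-1,d)$, and the largest odd $Q\le n/(24d)$. Then $Q\ge6n/r$ and $d+m+4\le r$. Both $6dQ$ and $16(m+1)$ are at most $n/4$. Theorem 2(b) gives $\log N\ge dm\log(2n/r)$, where $d\ge r/400$ and $m\ge m_0/400$.

If $3\le r<200$, use Theorem 2(a) with $d=m=1$ and the largest odd $Q\le n/40$. It gives $N\ge\sqrt n$ for large $n$, which suffices because $rm_0$ is bounded.

(b) Use Theorem 2(a) with $d=r-2$, $m=\min(k-1,r-2)$, and the largest odd $Q\le(n-k)/\{10d(m+1)\}$.

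(c) Use Theorem 2(b) with $m=k-1$, $d=r-k-3$, and the largest odd $Q\le(n-17k)/(6d)$. Then $d/r\to1$ and $\log Q=\log(n/r)+O(1)$.

(d) The bound is trivial for $n\le19k$. Otherwise use Theorem 2(c) with $d=\lfloor(n-17k-3)/2\rfloor\ge(n-19k)/2$. ∎

**Remark 3.** The ratio of the two exponents in (b) tends to one as $r\to\infty$, uniformly in $k$. For large $r$, the polynomial growth in $n$ thus has degree about $r(k-1)$ up to $k\approx r$, and about $r^2$ thereafter.

## 5. An Example

Lee and Cui (2006) illustrated their algorithm with the Gaussian kernel $K(x,x')=\exp(-\gamma|x-x'|^2)$. We show that long paths also occur for this kernel, with any prescribed $\gamma>0$ and a nonsingular kernel matrix.

In our normalization, their dual problem (2.12)–(2.14) is to minimize

$$\frac12\sum_j(\alpha^j-\bar\alpha)^\top\boldsymbol K(\alpha^j-\bar\alpha)-\frac\mu k\sum_{i,j}\alpha_i^j,\qquad\bar\alpha=\frac1k\sum_j\alpha^j,$$

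subject to $0\le\alpha_i^j\le1$, $\alpha_i^{y_i}=0$ and $\sum_i(\alpha_i^j-\bar\alpha_i)=0$. Any dual solution gives $w^j=-\mu^{-1}\sum_i(\alpha_i^j-\bar\alpha_i)x_i$.

The dual depends on $\boldsymbol K$ only through its doubly centered version $\boldsymbol K_c$. The centered vectors of fitted values are $-\mu^{-1}\boldsymbol K_c(\alpha^j-\bar\alpha)$, and they are unique by Lemma 1. As the dual feasible set is fixed and compact, they depend continuously on $\boldsymbol K_c$ for each $\mu$. Also, $w^j$ lies in the span of the centered covariates, so it is a linear function of the centered fitted values. If $w$ alternates $J$ times, then so do these values, and they continue to do so under small changes of $\boldsymbol K_c$.

Take a data set from Theorem 2 and distinct points $x_i(\varepsilon)\to x_i$. Form the Gaussian kernel matrix of the points $\varepsilon x_i(\varepsilon)$. After centering and division by $2\gamma\varepsilon^2$, it converges as $\varepsilon\to0$ to the centered Gram matrix of the $x_i$. Multiplying a kernel by a constant only rescales $\lambda$. This yields the following.

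**Corollary 1.** *For every $\gamma>0$, the lower bound of Theorem 2(c) holds with the Gaussian kernel on a nonempty open set of configurations of distinct covariates, in a suitable dimension.*

For a numerical comparison take $n=300$, the sample size in the simulation of Lee and Cui (2006). With $k=3$, they met 3014 break points before reaching a preset lower limit on $\lambda$. Theorem 2(c) with $d=123$ gives three-class data of at most this size with at least $(2^{124}-1)^2$ pieces. With $k=10$ and $d=63$ it gives $(2^{64}-1)^9>2^{575}$ pieces. By Theorem 1, no binary path on 300 observations has more than $3^{300}<2^{476}$.

## 6. Discussion

An algorithm that lists the joints of the MSVM path must take at least one step for each of them. Theorem 3 therefore shows that the worst-case cost of tracing the multicategory path cannot be bounded by the binary worst case times any function of $k$. Low rank is a safeguard, since at fixed rank the number of joints is polynomial in $n$ and $k$.

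Some constants remain undetermined. For fixed $k$, (1.2) places the growth rate per dual variable between $\sqrt2$ and $3$, and the two exponents in Theorem 3(b) do not coincide. Theorem 3(a) does not cover $r\le2$ or $k>n/2$. Finally, our data sets involve widely separated scales. They are compatible with the moderate path lengths seen in practice, and it would be useful to identify conditions on the data under which the number of joints is proportional to $k$.
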